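\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,bm,bbm}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}\newtheorem{assumption}{Assumption}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\BB}{\mathbb{B}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\K}{\mathrm{K}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\bj}{\bm{j}}
\newcommand{\bl}{\bm{l}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\be}{\bm{e}}
\newcommand{\bX}{\bm{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Ind}{\mathbbm{1}}

\begin{document}

\title{Kiefer--Wolfowitz and Bernstein--von Mises Theorems\\ for Multivariate Monotone Densities}
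\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study joint inference on a coordinate-wise nonincreasing density on $[0,1]^d$ and its distribution function. For $d=1$, the Kiefer--Wolfowitz theorem says that imposing the shape restriction moves the empirical distribution function by only $(n^{-1}\log n)^{2/3}$. We prove that the same rate holds in every dimension, and that it cannot be improved. The density must decrease at least linearly along each axis, but it need not be continuous. The rate is attained by one map, which can be applied to the empirical distribution or to samples from a Dirichlet posterior. The univariate marginals of the resulting estimator are exactly the Grenander estimators. Over all bounded monotone densities, the estimator and the posterior attain the minimax $\LL_1$-rates for the joint density and for all its marginals at once. The posterior satisfies a Bernstein--von Mises theorem for the distribution function if and only if the true density is nowhere flat, and its credible bands then have exact asymptotic coverage. When this condition fails, no shape-respecting procedure has the Brownian bridge limit.
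\vskip 0.3cm

\noindent
{\bf Keywords:} Bernstein--von Mises theorem; Block decreasing density; Credible bands; Grenander estimator; Immersion posterior; Kiefer--Wolfowitz theorem.
\end{abstract}

\section{Introduction}\label{sec:intro}

The Grenander estimator \cite{Gren} of a nonincreasing density is good for two purposes. It estimates the density at the optimal rate, and its integral, the least concave majorant of the empirical distribution function, estimates the distribution function efficiently. The second property rests on two classical results. By Marshall's lemma \cite{Marshall}, taking the majorant never increases the uniform distance to a concave function. By the theorem of Kiefer and Wolfowitz \cite{KW}, in the form given in \cite{BW}, the majorant stays within $O((n^{-1}\log n)^{2/3})$ of the empirical distribution function under a curvature condition. Versions for convex densities, log-concave densities and general monotone models were proved in \cite{BW,DR,DL}, and the weak limit of the majorant without strict concavity was described in \cite{BF}. All of these results are univariate. For a density on $[0,1]^d$ that is nonincreasing in each coordinate, the minimax $\LL_1$-rate $n^{-1/(d+2)}$ was found in \cite{BD}, and the maximum likelihood estimator was studied in \cite{Polonik,GW}. To our knowledge, no Kiefer--Wolfowitz theorem has been published for any estimator in this model when $d\ge2$.

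On the Bayesian side, a shape restriction can be imposed by transforming samples from an unrestricted posterior. This was done for regression in \cite{LD} and for a univariate density in \cite{CG}. General transformations, called immersion maps, were introduced in \cite{WGcov}. Our starting point is the work of Wang and Ghosal \cite{WG} on multivariate monotone densities. They used a Dirichlet prior on histograms with about $n^{1/(d+2)}$ bins per axis, and showed that a normalized $\LL_1$-projection of the posterior contracts at the minimax rate. With other maps and finer bins, they found the limiting coverage of pointwise credible intervals. A posterior on densities also determines posteriors for all marginal densities and all probabilities of rectangles, and one would like these to be reliable too. For estimators, this is the plug-in property of Bickel and Ritov \cite{BR}. Results of this kind without shape restrictions are given in \cite{GN} for estimators and in \cite{CN} for posteriors. The rate-optimal posterior of \cite{WG} lacks the property for every $d\ge2$, because its bins force an error of order $n^{-2/(d+2)}$ in the distribution function; see Section~\ref{sec:coverage}.

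In this paper, we show that the univariate theory of the distribution function extends to every dimension with no loss in the rate. If the true density decreases at least linearly along each axis, then some distribution with a monotone density is within $O((n^{-1}\log n)^{2/3})$ of the empirical distribution function. Neither the exponent nor the power of the logarithm depends on $d$, and both are optimal. We attain this bound with an immersion map that needs no knowledge of the true density and equals the least concave majorant when $d=1$. The same map gives the minimax rate $n^{-1/(s+2)}$ for every $s$-dimensional marginal density, including the joint density. We then determine exactly the densities at which the induced posterior satisfies a Bernstein--von Mises theorem. The map is not the maximum likelihood projection, and we make no claim about that projection or about pointwise limits for the joint density.

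The proof of Kiefer and Wolfowitz shows that a suitable histogram is already monotone and then applies Marshall's lemma. Neither step survives for $d\ge2$. Histograms coarse enough to be monotone are too biased, and we prove that Marshall's lemma is false for every possible map. Instead, we smooth only the sampling error and add the result to the true density, which creates no bias. The smoothing resolves thin slabs much more finely than cubes, in the manner of the sparse grids of \cite{GK}. Remaining violations of monotonicity are removed one coordinate at a time, as in \cite{CFG}. This produces a competitor that a minimum distance rule \cite{Wolf} must match. The marginals are then corrected by a version of the Chacon--Walsh construction \cite{CW}.

Section~\ref{sec:setup} describes the prior and the immersion map. Contraction rates and the Kiefer--Wolfowitz theorem are stated in Section~\ref{sec:rates}, and the Bernstein--von Mises theorem in Section~\ref{sec:coverage}. Section~\ref{sec:proofs} and Appendix~\ref{sec:aux} contain the proofs.

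\section{Setup, prior and posterior}\label{sec:setup}

{\it Notations}.
Vectors are written in bold, $\be_k$ is the $k$th coordinate vector, and $\bx\preceq\by$ means that $x_k\le y_k$ for all $k$. A rectangle $R$ is a product of intervals, and $|R|$ is its volume. We use the same letter for a measure and its distribution function, and identify a function with the measure of which it is the Lebesgue density. The Kolmogorov norm of a signed measure $\mu$ on $[0,1]^d$ is $\|\mu\|_\K=\sup_{\bx}|\mu([\bm0,\bx])|$. A subscript $S\subset\{1,\ldots,d\}$, or a subscript $k$, on a measure or a density denotes the corresponding marginal. The symbol $\lesssim$ means inequality up to a constant, and $\rightsquigarrow$ denotes weak convergence.

A function is called monotone if it is nonincreasing in each coordinate. As in \cite{WG}, let $\cG^*$ be the class of real-valued monotone probability densities on $[0,1]^d$. Each $g\in\cG^*$ is bounded by $g(\bm0)$, and we also write $G\in\cG^*$ for its distribution. The data $\DD_n=(\bX_1,\ldots,\bX_n)$, $n\ge2$, are independent with density $g_0\in\cG^*$. Their empirical distribution is $G_n$. The dimension $d$ is fixed.

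{\it Prior and posterior}.
Let $J\ge n$ be any power of two, and split $[0,1]^d$ into $J^d$ equal cubes $I_{\bj}$. Let $P$ be the histogram with $P(I_{\bj})=\theta_{\bj}$. We give $(\theta_{\bj})$ a Dirichlet prior whose parameters $\alpha_{\bj}>0$ satisfy $\sum_{\bj}\alpha_{\bj}\le a$ for a constant $a$. The posterior $\Pi(\cdot|\DD_n)$ is Dirichlet with parameters $\alpha_{\bj}+nG_n(I_{\bj})$. This is the prior family of \cite{WG}, but with bounded total mass and with bins too fine to do any smoothing. We write $\P_0$ and $\E_0$ for the law of the data, and $\P$ and $\E$ for the joint law of the data and a posterior sample.

{\it The immersion map}.
Let $P$ be a histogram as above, or an empirical distribution on $(0,1)^d$. For $s\ge1$, let $m_s$ be the smallest power of two that is at least $n^{1/(s+2)}$, and put $\tau_s=2(m_s^s/n)^{1/2}$. For a set $S$ of $s$ coordinates, split each axis in $S$ into $m_s$ equal intervals. Let $\|\mu\|_S$ be the sum of $|\mu(R)|$ over the $m_s^s$ resulting rectangles. The map has two steps.

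In the first step, we choose $\bar G\in\cG^*$ to minimize
\begin{align}\label{criterion}
\Lambda(G,P)=\|G-P\|_\K+\sum_{S:\,|S|\ge2}\big(\|G-P\|_S-\tau_{|S|}\big)_+ ,
\end{align}
and we denote the minimum by $\Lambda(P)$. This is a finite linear program. Indeed, consider the grid generated by the bins or atoms of $P$ and the multiples of $1/m_2$. Averaging $g$ over its cells preserves monotonicity and the values of $G$ at the vertices. It does not increase $\|G-P\|_\K$, because the distribution function $P$ is multilinear or constant on each cell. Among the minimizing histograms on this grid, we take the one with the smallest $\LL_2$-norm.

In the second step, we start from $g=\bar g$ and treat $k=1,\ldots,d$ in turn. Write a point as $(x,\by)$, where $x$ is the $k$th coordinate. Let $F$ be the least concave majorant of $P_k$, and let $\epsilon=\|G_k-F\|_\infty<1$. If $\epsilon=0$, nothing is done. Otherwise, define $z$ and $\delta$ by $G_k(z)=1-\epsilon$ and $\delta=\epsilon/F'(0+)$, and replace $g$ by
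\begin{align}\label{lift}
g(x,\by)\Ind\{x\le z\}+\delta^{-1}\Ind\{x\le\delta\}\int_z^1g(v,\by)\,\d v .
\end{align}
Next, write $F=\min_iA_i$, where the $A_i$ are its finitely many affine pieces. For each $i$ in turn and every $\by$, replace $g(\cdot,\by)$ by its average on the interval where the current $k$th marginal distribution function exceeds $A_i$.

The final distribution is denoted by $\iota(P)$. The immersion posterior is the posterior law of $G^*=\iota(P)$, and the corresponding estimator is $\hat G_n=\iota(G_n)$. Their densities are $g^*$ and $\hat g_n$.

\section{Contraction rates and the Kiefer--Wolfowitz theorem}\label{sec:rates}

We begin with the deterministic properties of the map.

\begin{lemma}\label{lem:map}
We have $\iota(P)\in\cG^*$, and
\begin{itemize}
\item[{\rm (i)}] the $k$th marginal of $\iota(P)$ is the least concave majorant of $P_k$, for every $k$;
\item[{\rm (ii)}] $\|\iota(P)-P\|_\K\le(3d+1)\Lambda(P)$;
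\item[{\rm (iii)}] $\|\iota(P)-P\|_S\le\tau_s+(6dm_s+1)\Lambda(P)$ whenever $|S|=s\ge2$.
\end{itemize}
\end{lemma}

By (i), the univariate marginals of $\hat g_n$ are the Grenander estimators computed from the separate coordinates. Everything known about that estimator therefore applies to them. The next result covers marginals of all dimensions.

\begin{theorem}\label{thm:rates}
Let $g_0\in\cG^*$ and $g_0\le B$. There is a constant $C$, depending only on $d$, $B$ and $a$, such that for every nonempty $S\subset\{1,\ldots,d\}$,
\begin{align*}
\E\|g^*_S-g_{0,S}\|_1\le Cn^{-1/(|S|+2)},\qquad \E\|G^*-G_0\|_\K\le Cn^{-1/2}.
\end{align*}
The same bounds hold for $\hat g_n$ and $\hat G_n$.
\end{theorem}

By Markov's inequality, these are posterior contraction rates. The rates for the densities are minimax by \cite{BD}, applied to densities that depend only on the coordinates in $S$.

Our main result shows that the map changes the distribution function by far less than $n^{-1/2}$. We measure how strictly $g_0$ decreases by
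\begin{align*}
\omega(t)=\inf\big\{g_0(\bx)-g_0(\bx+t\be_k):\ 1\le k\le d,\ \bx,\bx+t\be_k\in[0,1]^d\big\},\qquad0<t\le1 .
\end{align*}

\begin{theorem}\label{thm:KW}
Let $g_0\in\cG^*$ and $g_0\le B$. There is a constant $C$, depending only on $d$, $B$ and $a$, with the following property. Suppose that $t_n\in(0,1]$ satisfies $\omega(t_n)\ge C\{\log n/(nt_n)\}^{1/2}$ for all large $n$, and let $\epsilon_n=C(t_nn^{-1}\log n)^{1/2}$. Then
\begin{itemize}
\item[{\rm (i)}] almost surely, $\|\hat G_n-G_n\|_\K\le\epsilon_n$ for all large $n$;
\item[{\rm (ii)}] $\E_0\Pi(\|\iota(P)-P\|_\K>\epsilon_n|\DD_n)\to0$.
\end{itemize}
In particular, if $\omega(t)\ge ct$ for some $c>0$ and all $t$, then both statements hold with $\epsilon_n$ a constant multiple of $(n^{-1}\log n)^{2/3}$, in every dimension.
\end{theorem}

The last condition holds when the partial derivatives of $g_0$ are bounded away from zero. It also allows jumps along curved surfaces. If only $\omega(t)\ge ct^\beta$ for some $\beta\ge1$, the theorem gives the rate $(n^{-1}\log n)^{(\beta+1)/(2\beta+1)}$. The following result shows what no map can achieve.

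\begin{theorem}\label{thm:lower}
Let $g_0\in\cG^*$.
\begin{itemize}
\item[{\rm (i)}] If $g_0$ is Lipschitz, then for some $c>0$,
\[\P_0\Big(\inf_{G\in\cG^*}\|G-G_n\|_\K\ge c(n^{-1}\log n)^{2/3}\Big)\to1.\]
\item[{\rm (ii)}] With $H$ ranging over all half-spaces, for some $c>0$,
\[\P_0\Big(\inf_{G\in\cG^*}\sup_H|G(H)-G_n(H)|\ge cn^{-(d+3)/(2d+4)}\Big)\to1.\]
\item[{\rm (iii)}] Suppose that a map $\iota'$ from histograms to $\cG^*$ satisfies $\|\iota'(P)-G\|_\K\le c\|P-G\|_\K$ for all $P$ and all $G\in\cG^*$. Then $c\ge2-2^{1-d}$.
\end{itemize}
\end{theorem}

Thus, for a Lipschitz density with $\omega(t)\ge ct$, the Kolmogorov distance from $G_n$ to $\cG^*$ has the exact order $(n^{-1}\log n)^{2/3}$. Part (ii) shows that a dimension-free exponent is impossible if rectangles are replaced by half-spaces. Part (iii) shows that Marshall's lemma, which has $c=1$, is confined to $d=1$.

\section{Coverage of credible bands}\label{sec:coverage}

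Let $\BB$ be the $G_0$-Brownian bridge. It is the centered Gaussian process on $[0,1]^d$ with continuous paths and covariance $G_0(\bx\wedge\by)-G_0(\bx)G_0(\by)$. Weak convergence is understood in the uniform norm. Convergence of posterior laws is in the bounded Lipschitz metric, in $\P_0$-probability.

We first explain why binning at the rate-optimal resolution excludes this limit. Suppose that $\omega(t)\ge ct$ and that $G$ is a histogram with $m$ equal bins per axis. The two halves of the slab $\{x_1\le1/m\}$ have equal $G$-probabilities, while their $G_0$-probabilities differ by at least $c/(4m^2)$. Hence $\|G-G_0\|_\K\ge c/(16m^2)$. For the choice $m\asymp n^{1/(d+2)}$ of \cite{WG}, the quantity $\sqrt n\|G-G_0\|_\K$ is therefore bounded away from zero if $d=2$ and diverges if $d\ge3$. In contrast, $\BB$ lies in any neighborhood of zero with positive probability.

For the map $\iota$, the following qualitative condition is enough.

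\begin{assumption}\label{ass:flat}
The density $g_0$ is nowhere flat: $G_0(R)>G_0(R+u\be_k)$ whenever $u>0$, $1\le k\le d$, the rectangles $R$ and $R+u\be_k$ lie in $[0,1]^d$, and $G_0(R)>0$.
\end{assumption}

For $d=1$, this is strict concavity of $G_0$ on its support. In general, it holds if $g_0$ is strictly decreasing in each coordinate wherever it is positive. It covers all four densities in the simulations of \cite{WG}, including the two for which $\omega$ vanishes identically.

\begin{theorem}\label{thm:BvM}
For $g_0\in\cG^*$, the following statements are equivalent.
\begin{itemize}
\item[{\rm (i)}] Assumption~\ref{ass:flat} holds.
\item[{\rm (ii)}] Both $\|\hat G_n-G_n\|_\K$ and $\|\iota(P)-P\|_\K$ are $o_\P(n^{-1/2})$.
\item[{\rm (iii)}] $\sqrt n(\hat G_n-G_0)\rightsquigarrow\BB$, and the posterior law of $\sqrt n(G^*-\hat G_n)$ converges to the law of $\BB$.
\item[{\rm (iv)}] Some random elements $H_n$ of $\cG^*$ satisfy $\sqrt n(H_n-G_0)\rightsquigarrow\sigma\BB$ for some $\sigma>0$.
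\end{itemize}
\end{theorem}

Any estimator in $\cG^*$ with the limit $\BB$ satisfies (iv) with $\sigma=1$. A sample from any posterior on $\cG^*$ that has the limit $\BB$ around $G_n$ satisfies it with $\sigma=\sqrt2$. Hence our procedure has the Brownian bridge limit whenever any shape-respecting procedure does.

\begin{corollary}\label{cor:band}
Let $0<\gamma<1$, and let $Q_{n,\gamma}$ be the posterior $(1-\gamma)$-quantile of $\|G^*-\hat G_n\|_\K$. Under Assumption~\ref{ass:flat},
\begin{align*}
\P_0\big(|G_0(\bx)-\hat G_n(\bx)|\le Q_{n,\gamma}\text{ for all }\bx\in[0,1]^d\big)\to1-\gamma .
\end{align*}
\end{corollary}

Unlike the pointwise intervals for the density in \cite{CG,WG}, these bands need no recalibration of the credibility level.

\section{Proofs}\label{sec:proofs}

To treat the estimator and the posterior together, we let $P_n$ stand for either $G_n$ or a sample from the unrestricted posterior. We put $\nu_n=P_n-G_0$.

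\begin{proof}[Proof of Lemma~\ref{lem:map}]
Consider the second step for a fixed $k$. Both terms in \eqref{lift} are monotone. After \eqref{lift}, the $k$th marginal distribution function is
\begin{align*}
H(x)=\min\{G_k(x),1-\epsilon\}+\epsilon\min\{x/\delta,1\}.
\end{align*}
For $x\ge\delta$, we have $H(x)=\min\{G_k(x)+\epsilon,1\}\ge F(x)$. For $x<\delta$, we have $H(x)\ge xF'(0+)\ge F(x)$. Thus $F\le H\le F+2\epsilon$.

The function $H-A_i$ is continuous, concave, and nonpositive at $0$ and $1$. Hence $\{H>A_i\}$ is empty or is an interval at whose endpoints $H=A_i$. Averaging over this interval preserves monotonicity in all coordinates and turns $H$ into $\min\{H,A_i\}$. The same argument applies at each later stage, so the final marginal is $\min\{H,F\}=F$. None of these operations changes the joint law of the other coordinates. This proves that $\iota(P)\in\cG^*$ and that (i) holds.

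Let $e(x,\by)$ be the total change in $\int_0^xg(v,\by)\,\d v$ while coordinate $k$ is treated. The change due to \eqref{lift} is at most $\int_z^1g(v,\by)\,\d v$ in absolute value, and this bound integrates over $\by$ to $\epsilon$. Each averaging lowers the primitive for every $\by$, by concavity. The total lowering integrates to $H(x)-F(x)\le2\epsilon$. Therefore
\[\sup_x\int|e(x,\by)|\,\d\by\le3\epsilon.\]
The distribution thus moves by at most $3\epsilon$ in $\|\cdot\|_\K$ and by at most $6m_s\epsilon$ in $\|\cdot\|_S$.

When coordinate $k$ is reached, its marginal is still $\bar G_k$, which is concave. Marshall's lemma gives $\epsilon\le\|\bar G_k-P_k\|_\infty\le\Lambda(P)$. Also $\|\bar G-P\|_\K\le\Lambda(P)$ and $\|\bar G-P\|_S\le\tau_s+\Lambda(P)$. Summing over $k$ gives (ii) and (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
By Lemma~\ref{lem:stoch}(i) and (ii), $\E\Lambda(P_n)\le\E\Lambda(G_0,P_n)\lesssim n^{-1/2}$. The bound in the Kolmogorov norm follows from Lemma~\ref{lem:map}(ii). For $|S|=s\ge2$, Lemma~\ref{lem:map}(iii) gives
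\begin{align*}
\E\|\iota(P_n)-G_0\|_S\lesssim\tau_s+m_sn^{-1/2}\lesssim n^{-1/(s+2)} .
\end{align*}
Marginals of monotone densities are monotone, and $g_{0,S}\le B$. Lemma~\ref{lem:cells} now gives the $\LL_1$-bound.

Let $S=\{k\}$, and split $[0,1]$ into $m_1$ equal intervals $I$. Let $Z_I$ be the supremum of $|\nu_{n,k}(I')|$ over the subintervals $I'$ of $I$. Let $o_I$ be the oscillation of $g_{0,k}$ on $I$. Define $\tilde F$ on each $I$ as the least concave majorant of the restriction of $P_{n,k}$ to $I$, and let $A_I$ be the chord of $P_{n,k}$ over $I$. Since $\tilde F'$ is nonincreasing on $I$,
\begin{align*}
\int_I|\tilde F'-A_I'|=2\sup_I(\tilde F-A_I)=2\sup_I(P_{n,k}-A_I)\le4Z_I+2|I|o_I .
\end{align*}
Moreover, $\int_I|A_I'-g_{0,k}|\le Z_I+|I|o_I$. The functions $\tilde F$ and $P_{n,k}$ have the same least concave majorant on $[0,1]$. By Lemmas~\ref{lem:map}(i) and \ref{lem:pava}(i), the $\LL_1$-error of the $k$th marginal is at most
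\[\|\tilde F'-g_{0,k}\|_1\le5\sum_IZ_I+3B/m_1.\]
Its expectation is $O(n^{-1/3})$ by Lemma~\ref{lem:stoch}(i).
\end{proof}

Theorem~\ref{thm:KW} follows from two deterministic lemmas, in which all constants depend only on $d$. They concern a signed measure $\nu$ on $(0,1]^d$ with total mass zero, and numbers $\lambda\in(0,1/2]$ and $t\in[\lambda^{1/3},1]$, such that
\begin{align}\label{modulus}
|\nu(R)|\le\sqrt{\lambda|R|}+\lambda\qquad\text{for every rectangle }R .
\end{align}
We put $q=1$ if $d=1$, and $q=t^{-1/5}$ if $d\ge2$. The first lemma approximates $\nu$ by a Lipschitz function. The trade-off between slope and accuracy is the same as in one dimension.

\begin{lemma}\label{lem:smooth}
Under \eqref{modulus}, there is a function $f$ on $[0,1]^d$ with $\int f=0$ such that
\begin{align*}
\|\nu-f\|_\K\lesssim\sqrt{\lambda t},\qquad |f(\bx+u\be_k)-f(\bx)|\lesssim\sqrt\lambda\,t^{-3/2}|u|,\qquad\|f\|_\infty\lesssim q\sqrt{\lambda/t}.
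\end{align*}
\end{lemma}

\begin{proof}
Regard $\nu$ as a measure on the torus $(\mathbb R/\mathbb Z)^d$. For products of arcs, \eqref{modulus} holds up to a factor $2^d$. On the circle, represented by $|y|\le1/2$, define $\kappa_0=\psi_0=1$ and, for $l\ge1$,
\begin{align*}
\kappa_l(y)=2^l(1-2^l|y|)_+,\qquad\psi_l=\kappa_l-\kappa_{l-1},\qquad\Psi_l(y)=\int_{-1/2}^y\psi_l .
\end{align*}
For a vector $\bl$ of nonnegative integers, let
\[f_{\bl}=(\psi_{l_1}\otimes\cdots\otimes\psi_{l_d})*\nu,\qquad p=\max_kl_k,\qquad r=\sum_kl_k-p,\qquad b_{\bl}=\sqrt\lambda\,2^{-(p+r)/2}+\lambda.\]

The functions $2^{-l}\psi_l$, $2^{-2l}\psi_l'$ and $\Psi_l$ are uniformly bounded and have uniformly bounded variation. Each vanishes outside an arc of length at most $2^{2-l}$, which may be the whole circle. Each is therefore a signed mixture, with bounded total weight, of indicators of such arcs. Further, $\int_0^x\psi_l(v-y)\,\d v$ equals $\Psi_l(x-y)-\Psi_l(-y)$ for $l\ge1$, and equals $x$ for $l=0$. Taking products over the coordinates and applying \eqref{modulus}, we obtain
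\begin{align}\label{blocks}
\|f_{\bl}\|_\K\lesssim b_{\bl},\qquad\|f_{\bl}\|_\infty\lesssim2^{p+r}b_{\bl},\qquad\|\partial_kf_{\bl}\|_\infty\lesssim2^{2p+r}b_{\bl}.
\end{align}

With $L=\log_2(1/t)$, define
\begin{align*}
\mathcal J=\{\bl:\ p+3r/4\le L\},\qquad f=\sum_{\bl\in\mathcal J}f_{\bl}.
\end{align*}
We have $\int f=0$ because $\nu$ has total mass zero. At most $d(r+1)^{d-1}$ indices share a given pair $(p,r)$. On $\mathcal J$, we have $2^{-(p+r)}\ge t^{4/3}\ge\lambda$, so that $b_{\bl}\le2\sqrt\lambda\,2^{-(p+r)/2}$. Summing \eqref{blocks} first over $p\le L-3r/4$ gives
\begin{align*}
\|\partial_kf\|_\infty&\lesssim\sqrt\lambda\sum_{r\ge0}(r+1)^{d-1}2^{3L/2-5r/8}\lesssim\sqrt\lambda\,t^{-3/2},\\
\|f\|_\infty&\lesssim\sqrt\lambda\sum_{0\le r\le4L/3}(r+1)^{d-1}2^{L/2+r/8}\lesssim\sqrt{\lambda/t}\,(L+1)^dt^{-1/6}\lesssim t^{-1/5}\sqrt{\lambda/t}.
\end{align*}
When $d=1$, only $r=0$ occurs, and the second bound is $\sqrt{\lambda/t}$.

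Let $N=\lceil\log_2(1/\lambda)\rceil\ge L$. The sum of the $f_{\bl}$ over all $\bl$ with $p\le N$ telescopes to $\kappa_N^{\otimes d}*\nu$. The mass that this function gives to a rectangle $R$ is an average of $\nu(R-\bz)$ over shifts with $\max_k|z_k|\le2^{-N}\le\lambda$. Shifting one coordinate at a time shows that $\nu(R)-\nu(R-\bz)$ is a signed sum of the masses of $2d$ products of arcs, each of volume at most $\lambda$. Hence $\|\nu-\kappa_N^{\otimes d}*\nu\|_\K\lesssim\lambda$. Summing \eqref{blocks} over the indices with $L-3r/4<p\le N$, we conclude that
\begin{align*}
\|\nu-f\|_\K\lesssim\lambda(N+1)^d+\sqrt\lambda\sum_{r\ge0}(r+1)^{d-1}2^{-L/2-r/8}\lesssim\lambda^{2/3}+\sqrt{\lambda t}\le2\sqrt{\lambda t}.
\end{align*}
This proves the lemma.
\end{proof}

The weight $3/4$ in $\mathcal J$ removes the dimension from the rate. The series for the slope converges because the weight exceeds $1/3$. The series for the error converges because the weight is less than $1$.

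\begin{lemma}\label{lem:competitor}
There is a constant $C_1$ with the following property. Let $g_0\in\cG^*$, let $P$ be a probability measure such that $\nu=P-G_0$ satisfies \eqref{modulus}, and suppose that $\omega(t)\ge C_1\sqrt{\lambda/t}$. Then some $G^\circ\in\cG^*$ satisfies
\begin{align*}
\|G^\circ-P\|_\K\le C_1\sqrt{\lambda t},\qquad\|g^\circ-g_0\|_1\le C_1\lambda^{4/15}.
\end{align*}
\end{lemma}

\begin{proof}
Take $f$ from Lemma~\ref{lem:smooth}, and write its slope bound as $\ell=C_2\sqrt\lambda\,t^{-3/2}$ with $C_2\ge1$. If $C_1\ge3C_2$, then $\omega(t)\ge3\ell t$. For $u\ge t$, it follows that
\[g_0(\bx)-g_0(\bx+u\be_k)\ge\lfloor u/t\rfloor\omega(t)\ge3\ell u/2.\]
For $u<t$, the left side is nonnegative and $\ell u\le\ell(3t-u)/2$. In both cases, the function $h=h_0=g_0+f$ satisfies
\begin{align}\label{almost}
h(\bx+u\be_k)-h(\bx)\le\ell(3t-u)/2,\qquad u>0,
\end{align}
in every direction $k$.

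For $k=1,\ldots,d$, obtain $h_k$ by applying the operator $T$ of Lemma~\ref{lem:pava} to $h_{k-1}$ on every line parallel to $\be_k$. The operator preserves order and commutes with the addition of constants. So this pass preserves monotonicity in the earlier directions and \eqref{almost} in the later ones. Hence $h_d$ is monotone and $\int h_d=1$. By Lemma~\ref{lem:pava}(ii), with essential suprema,
\begin{align*}
\|h_d-h_0\|_\K\le9d\ell t^2\lesssim\sqrt{\lambda t},\qquad
\eta:=\|h_d-g_0\|_\infty\le\|f\|_\infty+3d\ell t/2\lesssim q\sqrt{\lambda/t}.
\end{align*}
In particular, $\|h_d-P\|_\K\lesssim\sqrt{\lambda t}$ and $\eta\lesssim\lambda^{1/2}t^{-7/10}\le\lambda^{4/15}$.

It remains to remove the negative part of $h_d$. Almost everywhere on $\{h_d<0\}$, we have $g_0<\eta$. Since $g_0(\bx)\ge\lfloor(1-x_k)/t\rfloor\omega(t)$, this forces $1-x_k\le t\{1+\eta/\omega(t)\}\lesssim tq$ for every $k$. Therefore
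\begin{align*}
\int(h_d)_-\lesssim\eta(tq)^d\lesssim\sqrt{\lambda t}\;t^{d-1}q^{d+1}\le\sqrt{\lambda t},
\end{align*}
because $d-1\ge(d+1)/5$ for $d\ge2$. Let $g^\circ=(h_d)_+/\int(h_d)_+$, extended to the lower faces of the cube by monotone limits. Then $g^\circ\in\cG^*$ and $\|g^\circ-h_d\|_1=2\int(h_d)_-$. Both claims follow for $C_1$ large enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:KW}]
Work on the event $\mathcal E_n$ of Lemma~\ref{lem:stoch}(iii), with $\lambda=C_0n^{-1}\log n$. Take $C\ge\sqrt{C_0}\max\{2B,(3d+1)C_1\}$. Since $\lfloor1/t\rfloor\omega(t)\le B$, we have $\omega(t)\le2Bt$. The condition on $t_n$ therefore implies that $t_n\ge\lambda^{1/3}$, so Lemma~\ref{lem:competitor} applies with $t=t_n$.

For $s\ge2$, we have $\tau_s\ge2n^{-1/4}$, whereas $\lambda^{4/15}=o(n^{-1/4})$. For large $n$, it follows that
\[\|G^\circ-P_n\|_S\le3\tau_s/4+C_1\lambda^{4/15}\le\tau_s.\]
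Thus the sum in \eqref{criterion} vanishes at $G^\circ$, and $\Lambda(P_n)\le C_1\sqrt{\lambda t_n}$. Lemma~\ref{lem:map}(ii) gives $\|\iota(P_n)-P_n\|_\K\le\epsilon_n$ on $\mathcal E_n$. This proves (ii), and (i) follows by the Borel--Cantelli lemma. If $\omega(t)\ge ct$, take $t_n=\{C^2\log n/(c^2n)\}^{1/3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(i) The marginal $g_{0,1}$ is Lipschitz and lies between positive constants $b$ and $B$ on some interval. Let $t=c_0(n^{-1}\log n)^{1/3}$. Place in that interval $M\asymp1/t$ disjoint pairs of adjacent intervals, each interval of length $t$. With probability tending to one, the numbers $N_i$ of first coordinates falling in the pairs all lie in $[bnt,3Bnt]$. Given these numbers, the counts in the right-hand intervals are independent $\mathrm{Bin}(N_i,p_i)$ variables with $|p_i-1/2|\lesssim t$.

Let $E_i$ be the event that the $i$th count is at least $N_i(1/2+t)$. Under the success probability $p'=1/2+2t$, this event has probability at least $1/2$ for large $n$, by Chebyshev's inequality. Changing measure and using the Cauchy--Schwarz inequality, we get
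\begin{align*}
\frac14\le\P_0(E_i|N_i)\Big(1+\frac{(p'-p_i)^2}{p_i(1-p_i)}\Big)^{N_i}\le\P_0(E_i|N_i)\,e^{Cnt^3},
\end{align*}
where $C$ does not depend on $c_0$. For small $c_0$, the exponential is at most $n^{1/6}$. Since $Mn^{-1/6}\to\infty$, some $E_i$ occurs with probability tending to one. The right-hand interval of that pair then has $G_n$-probability at least $2bt^2$ larger than the left-hand one. For $G\in\cG^*$, the same difference is nonpositive. Hence $4\|G-G_n\|_\K\ge2bt^2$.

(ii) We use the Fourier method of discrepancy theory \cite{Beck}. Fix a cube $U$ with a compact neighborhood $U'\subset(0,1)^d$ on which $g_0$ is bounded away from zero. Let $\chi\ne0$ be smooth and supported in $[-1,1]^d$, with $\int\chi=0$. Put $\chi_t=t^{-d}\chi(\cdot/t)$, where $t=c_0n^{-1/(d+2)}$. Every $g\in\cG^*$ satisfies $g(\bx)\le1/\prod_kx_k$, which is bounded on $U'$. So, uniformly over $\cG^*$,
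\begin{align*}
\int_U|\chi_t*g|\le\|\chi\|_1\int_U\{g(\bx-t\bm1)-g(\bx+t\bm1)\}\,\d\bx\lesssim t .
\end{align*}
For $\bx\in U$, the variable $\chi_t*(G_n-G_0)(\bx)$ has variance of order $(nt^d)^{-1}$ and fourth moment $O((nt^d)^{-2})$. By H\"older's inequality,
\[\E_0\int_U|\chi_t*(G_n-G_0)|\gtrsim(nt^d)^{-1/2}=c_0^{-(d+2)/2}\,t.\]
Changing one observation changes this integral by $O(1/n)$, so it is within $O_\P(n^{-1/2})$ of its mean. Fix $c_0$ small. With probability tending to one, every $\mu=G_n-G$ with $G\in\cG^*$ then satisfies $\|\chi_t*\mu\|_2\ge\int_U|\chi_t*\mu|\ge t$.

Let $\hat\mu$ be the Fourier transform of $\mu$. For a unit vector $\bm v$, Plancherel's identity gives
\[\int\mu(\{\bm v\cdot\bx\le z\})^2\,\d z=\frac1{2\pi}\int|\hat\mu(r\bm v)|^2r^{-2}\,\d r.\]
The integrand on the left vanishes for $|z|>\sqrt d$. Integrate over $\bm v$ and use $|\hat\chi(\bm\xi)|^2\lesssim|\bm\xi|^{-d-1}$ to obtain
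\begin{align*}
t^2\le\|\chi_t*\mu\|_2^2\lesssim t^{-d-1}\int|\hat\mu(\bm\xi)|^2|\bm\xi|^{-d-1}\,\d\bm\xi\lesssim t^{-d-1}\sup_H\mu(H)^2 .
\end{align*}
This proves (ii).

(iii) We adapt the argument for projections onto hyperplanes of $\ell_\infty$ in \cite{BC}. Take four bins per axis, and let $R$ and $R'$ be the bins with indices $(2,\ldots,2)$ and $(3,2,\ldots,2)$. Give bin $\bj$ a height proportional to $5d-\sum_kj_k$, and then replace the heights of $R$ and $R'$ by their average. The resulting histogram is positive. All its monotonicity constraints are strict, except the one between $R$ and $R'$.

By inclusion and exclusion, $\xi(G):=G(R')-G(R)=\sum_iw_iG(\bz_i)$. Here the $\bz_i$ are interior vertices, $|w_i|\in\{1,2\}$ and $\sum_i|w_i|=2^{d+1}$. For small $\epsilon>0$, change the distribution function at one $\bz_i$ to get a histogram $P$ with $\xi(P)=(2^{d+1}-4)\epsilon$. Let $G^{(i)}$ be the histogram obtained from $P$ by adding $\epsilon\,\mathrm{sign}(w_i)$ at $\bz_i$ and $-\epsilon\,\mathrm{sign}(w_j)$ at every other $\bz_j$. Then $\xi(G^{(i)})=(2|w_i|-4)\epsilon\le0$, so $G^{(i)}\in\cG^*$. Also $\|G^{(i)}-P\|_\K=\epsilon$.

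The hypothesis, applied with $G=G^{(i)}$, gives $\mathrm{sign}(w_i)\{\iota'(P)-P\}(\bz_i)\ge(1-c)\epsilon$. Multiplying by $|w_i|$ and summing, we get
\[0\ge\xi(\iota'(P))\ge(2^{d+1}-4)\epsilon+2^{d+1}(1-c)\epsilon,\]
which is the claim.
\end{proof}

The proof of Theorem~\ref{thm:BvM} rests on the following property of the convex cone
\[\mathcal T=\{c(G-G_0):\ c\ge0,\ G\in\cG^*\}\subset C([0,1]^d).\]

\begin{lemma}\label{lem:cone}
Under Assumption~\ref{ass:flat}, the process $\BB$ lies in the uniform closure of $\mathcal T$ almost surely.
\end{lemma}

\begin{proof}
A centered Gaussian measure on a separable Banach space is supported on the closure of its reproducing kernel Hilbert space \cite{VZ}. For $\BB$, that space consists of the functions $H(\bx)=\int_{[\bm0,\bx]}\psi\,\d G_0$ with $\psi\in\LL_2(G_0)$ and $\int\psi\,\d G_0=0$. Suppose that such an $H$ is not in the closure of $\mathcal T$. By the Hahn--Banach theorem, some finite signed measure $\rho$ satisfies $\int H\,\d\rho>0$ and $\int(G-G_0)\,\d\rho\le0$ for all $G\in\cG^*$. Put $\phi(\bx)=\rho([\bx,\bm1])-\int G_0\,\d\rho$. Fubini's theorem gives $\int\phi\psi\,\d G_0>0$, $\int\phi g_0=0$, and
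\begin{align}\label{polar}
\int\phi g\le0\qquad\text{for every bounded monotone }g\ge0 .
\end{align}
The first two relations imply that $G_0(\phi>0)>0$.

A monotone function is continuous almost everywhere. Indeed, it has countably many jumps along each line parallel to $\bm1$, and continuity along that line at an interior point implies continuity at the point. This applies to $g_0$, and also to $\phi$, which is a difference of monotone functions. Hence $\phi$ and $g_0$ are both positive on some open cube $U$. Choose an open cube $U_0$ and $u>0$ such that $[\by-u\bm1,\by]\subset U$ for all $\by\in U_0$.

We construct open cubes $U_0\supset U_1\supset\cdots\supset U_d$. Given $U_{k-1}$, apply Assumption~\ref{ass:flat} to $R=U_{k-1}-u\be_k$. It shows that $g_0(\by-u\be_k)>g_0(\by)$ on a subset of $U_{k-1}$ of positive measure. Both sides are continuous at some point of this subset. So the inequality holds throughout an open cube $U_k\subset U_{k-1}$.

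Take a continuity point $\by\in U_d$ of $g_0$, and let $b=\min_kg_0(\by-u\be_k)>g_0(\by)$. The function $g=\max\{g_0,b\Ind_{[\bm0,\by]}\}$ is monotone. If $\bx\preceq\by$ and $x_k\le y_k-u$ for some $k$, then $g_0(\bx)\ge b$. Thus the nonnegative function $g-g_0$ vanishes outside $U$. It is positive on the part of $[\bm0,\by]$ near $\by$. Therefore $\int\phi g>0$, which contradicts \eqref{polar}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:BvM}]
Assume (i). Let $D_M(H)$ be the uniform distance from $H$ to the set $\{c(G-G_0):0\le c\le M,\ G\in\cG^*\}$. The functional $D_M$ is Lipschitz. By Lemma~\ref{lem:stoch}(iv), $\sqrt n\,\nu_n\rightsquigarrow\sigma\BB$ with $\sigma=1$ or $\sigma=\sqrt2$. By Lemma~\ref{lem:cone}, $D_M(\sigma\BB)\downarrow0$ almost surely as $M\to\infty$. Given $\eta>0$, we can therefore fix $M$ such that
\[\limsup_{n\to\infty}\P\big(D_M(\sqrt n\,\nu_n)\ge\eta\big)\le\eta.\]
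Outside this event, there is $G^\circ=G_0+cn^{-1/2}(G-G_0)$ with $c\le M$ and $\|G^\circ-P_n\|_\K<\eta n^{-1/2}$. For $n\ge M^2$, we have $G^\circ\in\cG^*$ and $\|g^\circ-g_0\|_1\le2Mn^{-1/2}$. As in the proof of Theorem~\ref{thm:KW}, the sum in \eqref{criterion} vanishes at $G^\circ$ on $\mathcal E_n$ for large $n$. Hence $\Lambda(P_n)=o_\P(n^{-1/2})$, and (ii) follows from Lemma~\ref{lem:map}(ii).

Statement (ii) implies (iii) by Lemma~\ref{lem:stoch}(iv). Statement (iii) implies (iv) with $H_n=\hat G_n$.

Finally, suppose that (iv) holds and (i) fails. Then $G_0(R)=G_0(R')>0$ for some rectangles $R$ and $R'=R+u\be_k$. The set $R\setminus R'$ contains a lowest slab of $R$ in direction $k$, so it has positive $G_0$-probability by monotonicity. By (iv), $\sqrt n\{H_n(R')-H_n(R)\}$ converges to a centered normal law with variance $\sigma^2G_0(R\triangle R')>0$. But this variable is never positive, since $H_n\in\cG^*$. This contradiction proves (i).
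\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:band}]
The distribution function of $\|\BB\|_\infty$ is continuous, and it is strictly increasing on $(0,\infty)$; see \cite{GMR}. By Theorem~\ref{thm:BvM}(iii), $\sqrt n\,Q_{n,\gamma}$ converges in probability to its $(1-\gamma)$-quantile, and $\sqrt n\|\hat G_n-G_0\|_\K\rightsquigarrow\|\BB\|_\infty$. Slutsky's lemma completes the proof.
\end{proof}

\appendix
\section{Auxiliary results}\label{sec:aux}

\begin{lemma}\label{lem:stoch}
Let $g_0\le B$. The following statements hold, with constants depending only on $d$, $B$ and $a$.
\begin{itemize}
\item[{\rm (i)}] $\E\|\nu_n\|_\K\lesssim n^{-1/2}$ and $\E\sum_IZ_I\lesssim n^{-1/3}$, with $Z_I$ as in the proof of Theorem~\ref{thm:rates}.
\item[{\rm (ii)}] $\E(\|\nu_n\|_S-\tau_s/\sqrt2)_+\lesssim n^{-1/2}$ for $|S|=s\ge2$.
\item[{\rm (iii)}] Let $\mathcal E_n$ be the event that $\|\nu_n\|_S\le3\tau_{|S|}/4$ whenever $|S|\ge2$, and that $\nu_n$ satisfies \eqref{modulus} with $\lambda=C_0n^{-1}\log n$. For a large constant $C_0$, we have $\P(\mathcal E_n)\to1$. If $P_n=G_n$, then $\sum_n\P(\mathcal E_n^c)<\infty$.
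\item[{\rm (iv)}] $\sqrt n(G_n-G_0)\rightsquigarrow\BB$, and the posterior law of $\sqrt n(P-G_n)$ converges to the law of $\BB$. Consequently, $\sqrt n(P-G_0)\rightsquigarrow\sqrt2\,\BB$ under $\P$.
\end{itemize}
\end{lemma}

\begin{proof}
Let the $W_i$ be standard exponential variables. Let $V$ be a random measure whose masses on the bins $I_{\bj}$ have the $\mathrm{Ga}(\alpha_{\bj},1)$ distributions, and let $v$ be its total mass. Take all these variables independent of each other and of the data. Put
\[\mu_n=\frac1n\sum_{i=1}^nW_i\delta_{\bX_i},\qquad c_n=\frac1n\Big(v+\sum_{i=1}^nW_i\Big),\qquad\tilde P_n=\frac{\mu_n+V/n}{c_n}.\]
The histogram of $\tilde P_n$ is a posterior sample. The empirical distribution is $\tilde P_n$ with $W_i=1$ and $V=0$. In both cases, $P_n$ and $\tilde P_n$ agree on unions of bins, and
\begin{align}\label{normalize}
\tilde P_n-\mu_n=V/n+(1-c_n)\tilde P_n .
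\end{align}
The expected total variation of \eqref{normalize} is at most $2a/n+n^{-1/2}$.

(i) The maximal inequality for Vapnik--Chervonenkis classes \cite[Theorem~2.14.1]{VW} gives
\[\E\sup_{R\subset A}|\mu_n(R)-G_0(R)|\lesssim\{G_0(A)/n\}^{1/2}\]
for every rectangle $A$. Apply this to the whole cube and to each of the $m_1$ slabs, and use \eqref{normalize}. A general rectangle lies between two rectangles made of bins whose $G_0$-probabilities differ by at most $2dB/J$. Both bounds follow.

(ii) By the Cauchy--Schwarz inequality, $\E\|\mu_n-G_0\|_S\le(2m_s^s/n)^{1/2}=\tau_s/\sqrt2$. By the Efron--Stein inequality, the variance of $\|\mu_n-G_0\|_S$ is at most $3/n$. Now use \eqref{normalize}.

(iii) Since $3/4>1/\sqrt2$ and $\tau_s\ge2n^{-1/4}$, the first requirement holds with probability tending to one by (ii). For $G_n$, McDiarmid's inequality bounds each failure probability by $\exp(-m_s^s/8)$, which is summable.

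For the second requirement, take the dyadic grid with mesh in $(1/(2n),1/n]$. It has $O(n^{2d})$ rectangles, each a union of bins. The variable $W_i\Ind_R(\bX_i)$ has $j$th moment at most $j!\,B|R|$. By Bernstein's inequality and a union bound, with probability at least $1-n^{-2}$, we have $v\lesssim\log n$ and
\begin{align*}
|\mu_n(R)-G_0(R)|\lesssim(|R|n^{-1}\log n)^{1/2}+n^{-1}\log n
\end{align*}
for all grid rectangles. In particular, $|1-c_n|\lesssim(n^{-1}\log n)^{1/2}$ and $\tilde P_n(R)\lesssim|R|+n^{-1}\log n$. By \eqref{normalize}, the displayed bound also holds for $\nu_n$. Any rectangle lies between two grid rectangles, the inner one possibly empty, whose volumes differ by at most $2d/n$. This gives \eqref{modulus}.

(iv) The first claim is Donsker's theorem. By the bound on $\tilde P_n(R)$, applied to grid slabs, $\|P-\tilde P_n\|_\K=O_\P(n^{-1}\log n)$. Also, $\tilde P_n$ is within $O_\P(n^{-1})$ in total variation of the Bayesian bootstrap measure $P_n'=\sum_iW_i\delta_{\bX_i}/\sum_iW_i$. For a Donsker class such as the lower orthants, $\sqrt n(P_n'-G_n)$ converges conditionally in probability to the Brownian bridge \cite{PW}. This gives the second claim, and the first two claims together give the third.
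\end{proof}

\begin{lemma}\label{lem:pava}
For a bounded measurable function $h$ on $(0,1]$ with primitive $H$, let
\[Th(x)=\inf_{0\le v<x}\ \sup_{x\le w\le1}\frac{H(w)-H(v)}{w-v},\]
which is the left derivative of the least concave majorant of $H$.
\begin{itemize}
\item[{\rm (i)}] The operator $T$ preserves order and integrals, commutes with the addition of constants, and fixes nonincreasing functions almost everywhere. It is a contraction in $\LL_1$.
\item[{\rm (ii)}] Let $\ell,t>0$. If $h(x+u)-h(x)\le\ell(3t-u)/2$ whenever $0<x<x+u\le1$, then $|Th-h|\le3\ell t/2$ almost everywhere, and $|\int_0^x(Th-h)|\le9\ell t^2$ for all $x$.
\end{itemize}
\end{lemma}

\begin{proof}
The first statements in (i) are immediate from the two descriptions of $T$. They give
\[\int(Th_1-Th_2)_+\le\int\big\{T\max(h_1,h_2)-Th_2\big\}=\int(h_1-h_2)_+,\]
so $T$ is a contraction.

For (ii), the function $\bar h(x)=\sup_{y\ge x}h(y)$ is nonincreasing, and $\bar h-3\ell t/2\le h\le\bar h$. By (i), $Th$ obeys the same two bounds almost everywhere. This proves the first claim. Let $(v,v+2u)$ be a maximal interval on which the majorant exceeds $H$. At the midpoint, $H$ lies below its chord. Hence
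\[0\le\int_v^{v+u}\{h(x+u)-h(x)\}\,\d x\le u\ell(3t-u)/2,\]
and the interval has length at most $6t$. The integral $\int_0^x(Th-h)$ vanishes outside such intervals, so the first claim gives the second.
\end{proof}

\begin{lemma}\label{lem:cells}
Let $g$ and $g_0\le B$ be monotone densities on $[0,1]^s$, and split this cube into $m^s$ equal cubes $R_{\bj}$. Then
\[\|g-g_0\|_1\le2\sum_{\bj}|G(R_{\bj})-G_0(R_{\bj})|+2sB/m.\]
\end{lemma}

\begin{proof}
Extend both densities by zero beyond the upper faces. On $R_{\bj}$, each is at least its own average over $R_{\bj+\bm1}$. Therefore
\begin{align*}
\int_{R_{\bj}}(g_0-g)_+\le\{G_0(R_{\bj})-G_0(R_{\bj+\bm1})\}+|G_0(R_{\bj+\bm1})-G(R_{\bj+\bm1})| .
\end{align*}
Summed over $\bj$, the terms in braces telescope to the probability of the cubes with $\min_kj_k=1$. This probability is at most $sB/m$. The lemma follows because $\|g-g_0\|_1=2\int(g_0-g)_+$.
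\end{proof}

\begin{thebibliography}{99}\small
\bibitem{BW} F. Balabdaoui and J. A. Wellner. A Kiefer--Wolfowitz theorem for convex densities. {\it IMS Lecture Notes Monogr. Ser.}, 55:1--31, 2007.
\bibitem{BF} B. K. Beare and Z. Fang. Weak convergence of the least concave majorant of estimators for a concave distribution function. {\it Electron. J. Stat.}, 11:3841--3870, 2017.
\bibitem{Beck} J. Beck. Irregularities of distribution. I. {\it Acta Math.}, 159:1--49, 1987.
\bibitem{BD} G. Biau and L. Devroye. On the risk of estimates for block decreasing densities. {\it J. Multivariate Anal.}, 86:143--165, 2003.
\bibitem{BR} P. J. Bickel and Y. Ritov. Nonparametric estimators which can be ``plugged-in''. {\it Ann. Statist.}, 31:1033--1053, 2003.
\bibitem{BC} J. Blatter and E. W. Cheney. Minimal projections on hyperplanes in sequence spaces. {\it Ann. Mat. Pura Appl.}, 101:215--227, 1974.
\bibitem{CN} I. Castillo and R. Nickl. On the Bernstein--von Mises phenomenon for nonparametric Bayes procedures. {\it Ann. Statist.}, 42:1941--1969, 2014.
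\bibitem{CW} R. V. Chacon and J. B. Walsh. One-dimensional potential embedding. In {\it S\'eminaire de Probabilit\'es X}, pages 19--23. Springer, 1976.
\bibitem{CG} M. Chakraborty and S. Ghosal. Rates and coverage for monotone densities using projection-posterior. {\it Bernoulli}, 28:1093--1119, 2022.
\bibitem{CFG} V. Chernozhukov, I. Fern\'andez-Val, and A. Galichon. Improving point and interval estimators of monotone functions by rearrangement. {\it Biometrika}, 96:559--575, 2009.
\bibitem{DR} L. D\"umbgen and K. Rufibach. Maximum likelihood estimation of a log-concave density and its distribution function: basic properties and uniform consistency. {\it Bernoulli}, 15:40--68, 2009.
\bibitem{DL} C. Durot and H. P. Lopuha\"a. A Kiefer--Wolfowitz type of result in a general setting, with an application to smooth monotone estimation. {\it Electron. J. Stat.}, 8:2479--2513, 2014.
\bibitem{GMR} P. Gaenssler, P. Moln\'ar, and D. Rost. On continuity and strict increase of the CDF for the sup-functional of a Gaussian process with applications to statistics. {\it Results Math.}, 51:51--60, 2007.
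\bibitem{GW} F. Gao and J. A. Wellner. Entropy estimate for high-dimensional monotonic functions. {\it J. Multivariate Anal.}, 98:1751--1764, 2007.
\bibitem{GN} E. Gin\'e and R. Nickl. An exponential inequality for the distribution function of the kernel density estimator, with applications to adaptive estimation. {\it Probab. Theory Related Fields}, 143:569--596, 2009.
\bibitem{Gren} U. Grenander. On the theory of mortality measurement. II. {\it Skand. Aktuarietidskr.}, 39:125--153, 1956.
\bibitem{GK} M. Griebel and S. Knapek. Optimized tensor-product approximation spaces. {\it Constr. Approx.}, 16:525--540, 2000.
\bibitem{KW} J. Kiefer and J. Wolfowitz. Asymptotically minimax estimation of concave and convex distribution functions. {\it Z. Wahrsch. Verw. Gebiete}, 34:73--85, 1976.
\bibitem{LD} L. Lin and D. B. Dunson. Bayesian monotone regression using Gaussian process projection. {\it Biometrika}, 101:303--317, 2014.
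\bibitem{Marshall} A. W. Marshall. Discussion of Barlow and van Zwet's paper. In {\it Nonparametric Techniques in Statistical Inference}, pages 174--176. Cambridge University Press, 1970.
\bibitem{Polonik} W. Polonik. The silhouette, concentration functions and ML-density estimation under order restrictions. {\it Ann. Statist.}, 26:1857--1877, 1998.
\bibitem{PW} J. Pr{\ae}stgaard and J. A. Wellner. Exchangeably weighted bootstraps of the general empirical process. {\it Ann. Probab.}, 21:2053--2086, 1993.
\bibitem{VZ} A. W. van der Vaart and J. H. van Zanten. Reproducing kernel Hilbert spaces of Gaussian priors. {\it IMS Collections}, 3:200--222, 2008.
\bibitem{VW} A. W. van der Vaart and J. A. Wellner. {\it Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem{WG} K. Wang and S. Ghosal. Bayesian inference for multivariate monotone densities. arXiv:2306.05202, 2023.
\bibitem{WGcov} K. Wang and S. Ghosal. Coverage of credible intervals in Bayesian multivariate isotonic regression. {\it Ann. Statist.}, 51:1376--1400, 2023.
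\bibitem{Wolf} J. Wolfowitz. The minimum distance method. {\it Ann. Math. Statist.}, 28:75--88, 1957.
\end{thebibliography}

\end{document}
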